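# Reducing Ranking to Classification with Arbitrary Pair Costs: Seymour's Bound Is Tight

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the price of turning pairwise preferences into a ranking when pairs carry arbitrary costs. For preference functions on $n$ items that obey the triangle inequality, the best possible reduction multiplies the loss by $\Theta(\log n\log\log n)$. The upper bound comes from Seymour's 1995 theorem on directed cycles. We prove the matching lower bound, improving the known $\Omega(\log n)$. Equivalently, the standard linear program for minimum feedback arc set has integrality gap $\Theta(\log n\log\log n)$.

It follows that Seymour's $O(k\log k\log\log k)$ bound for feedback vertex sets is tight. It also follows that the optimal loss of directed low-diameter decompositions is $\Theta(\log n\log\log n)$, which separates them from undirected ones.

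## 1 Introduction

Many ranking systems first learn to compare two items and then assemble the comparisons into a list. Cohen, Schapire and Singer [8] formalized this *preference-based* approach. Its second stage is a reduction of ranking to classification, judged by how much worse the list is than the comparisons it came from.

Balcan et al. [4] obtained a factor of 2 for bipartite ranking. Ailon and Mohri [2] showed that QuickSort loses nothing in that case. They also proved a factor of 2 for every loss whose pair costs are symmetric, monotone and subject to a triangle inequality. The last condition excludes tasks in which only scattered pairs matter.

This paper asks what happens without that condition. Something must then be assumed about the preferences. A classifier that asserts a directed triangle with certainty can have zero loss while every ranking has positive loss. The natural assumption is the triangle inequality on the predicted probabilities, which the pairwise marginals of any random ranking satisfy.

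The question then becomes a classical one, since the best factor is the integrality gap of the cycle relaxation of minimum feedback arc set. Seymour [16] and Even, Naor, Schieber and Sudan [9] bounded this gap by $O(\log n\log\log n)$. The best published lower bound we know of is $\Omega(\log n)$, from expanders of large girth. The same factor of $\log\log n$ separates the known bounds for directed low-diameter decompositions [7].

We show that this factor is necessary. We construct digraphs with gap $\Omega(\log n\log\log n)$, which settles all three questions up to constants.

Section 2 gives definitions and the three published results that the main proof uses. Section 3 describes and analyzes the construction. Section 4 relates it to earlier work, and Section 5 derives the lower bounds for vertex sets and decompositions.

## 2 Preliminaries

### 2.1 General Definitions and Notation

A *ranking* of an $n$-element set $V$ is a bijection $\sigma:V\to\{1,\dots,n\}$. We write $\sigma(u,v)=1$ if $\sigma(u)<\sigma(v)$, and $\sigma(u,v)=0$ otherwise. A *preference function* assigns values $h(u,v)\in[0,1]$ to distinct items, with $h(u,v)+h(v,u)=1$. It is *consistent* if $h(u,w)\le h(u,v)+h(v,w)$ for all distinct $u,v,w$.

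Logarithms are in base 2. We write $e_i$ for a unit vector, $\mathbf 1_W=\sum_{i\in W}e_i$, and $\mathrm{TV}$ for total variation distance.

### 2.2 Loss Functions

Following [2], a ground truth is a ranking $\sigma^*$ with a nonnegative cost $\omega$ on pairs of positions. Up to normalization, the loss of a preference function or ranking $h$ is
$$\sum_{u\ne v}h(u,v)\,\sigma^*(v,u)\,\omega(\sigma^*(u),\sigma^*(v)).$$
We keep the symmetry and monotonicity axioms of [2] for $\omega$ and drop its triangle inequality. Let $L_D$ be the expected loss under a distribution $D$ of ground truths.

Every loss $\sum w(u,v)h(v,u)$ with $w\ge0$ is a multiple of some $L_D$. Indeed, choose $(u,v)$ proportionally to $w$, rank $u$ first and $v$ last, and let $\omega$ vanish except for $\omega(1,n)=\omega(n,1)=1$.

A *reduction with factor $\alpha$* maps each consistent $h$ to a random ranking $\sigma$ with $\mathbb E L_D(\sigma)\le\alpha L_D(h)$ for all $D$.

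### 2.3 Feedback Arc Sets

An arc $(u,v)$ is *backward* if $\sigma(v)<\sigma(u)$. For arc weights $w\ge0$, let $\mathrm{fas}$ be the least backward weight of a ranking. Nonnegative arc lengths are *feasible* if every directed cycle has length at least 1. Let $\mathrm{fas}^*$ be the minimum of $\sum_a w(a)\,\mathrm{len}(a)$ over feasible lengths.

We use the following results.

**(F1)** [9, 16] Every weighted digraph on $n$ vertices has $\mathrm{fas}\le O(\log n\log\log n)\,\mathrm{fas}^*$.

**(F2)** (Selberg; see [12].) Let $X=\mathrm{SL}_2(\mathbb F_p)$ with $p$ prime. Let $\Gamma$ consist of $\tau=\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$, its transpose and their inverses. These Cayley graphs are expanders. Equivalently, for an absolute constant $C_0$, every $a:X\to\mathbb R$ satisfies
$$\mathbb E|a(g)-a(g')|\le C_0\,\mathbb E|a(g)-a(g\gamma)|,$$
where $g,g'\in X$ and $\gamma\in\Gamma$ are independent and uniform.

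**(F3)** (Loomis–Whitney [11].) If $S\subseteq X^t$ with $t\ge2$, then $|S|^{t-1}$ is at most the product of the sizes of the $t$ projections of $S$ that omit one coordinate.

## 3 The Hard Instance

### 3.1 Description

Let $K$ be large, and put
$$m=2^K,\qquad P=m^{10},\qquad \ell=P/4,\qquad M=2^{m^7+1},\qquad \varepsilon=\frac{8}{\ell m^4K}.$$
Fix a prime $p\in[2^P,2^{P+1}]$ and take $X,\Gamma,\tau$ from (F2).

**Accounts and windows.** The numbers $0,\dots,m-1$ are called *accounts*. A *block* is a dyadic interval of accounts, so the blocks form a binary tree. For a *deadline* $u\in\{1,\dots,m-1\}$, the maximal blocks $I_1<\dots<I_J$ in $\{0,\dots,u-1\}$ are the *windows* of $u$. Thus $I$ is a window of $u$ exactly when $I$ is a left child whose sibling contains $u$.

**Registers.** There are $m^2$ registers for each deadline, and $N=(m-1)m^2$ in all. The states of a register with deadline $u$ are the triples $(g,\gamma,s)$ with $g\in X$ and $\gamma\in\Gamma$, where $s$ assigns a *stage* $s_I\in\{0,\dots,|I|\}$ to each window of $u$.

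The triple with all stages zero is identified with the group element $g$. The triple with all stages maximal is identified with $g\gamma$. The states with a given $(g,\gamma)$ form a *passage*.

A *move* changes one stage $s_I$ from $j-1$ to $j$ or back. It is *charged* to the $j$th account $i$ of $I$, and its *debit* is the vector $(m^2/|I|)e_i$. A *configuration* $x$ lists the states of all registers.

Call $g\in X$ *good* if $g^{-1}\tau^eg$ has word length at least $\ell$ for all $1\le e<p$. For a register with deadline above $i$, its *$i$-weight* is $1/|I|$, where $I$ is its window containing $i$. A set $T$ of such registers is *$i$-heavy* if its total $i$-weight is at least $m^2K/8$.

**The digraph.** Vertices are triples $(x,\psi,y)$. Here $x$ is a configuration, $\psi\in\{0,\dots,m^3-1\}^m$ lists account balances, and $y\in\{0,\dots,2^{4P+2}-1\}^m$ lists counters. The following arcs are present whenever both endpoints exist.

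1. A *refill* $(x,\psi,y)\to(x,\psi+\mathbf 1,y)$ has length $\varepsilon$.
2. A *free arc of type $i$*, $(x,\psi,y)\to(x',\psi',y+e_i)$, has length 0. Either $x'=x$ and $D=0$, or $x'$ differs from $x$ by one move with debit $D$. We require $\psi'_j\le\psi_j-D_j$ for $j\le i$. Later balances may change arbitrarily.
3. A *jump of type $i$*, $(x,\psi,y)\to(\tau_T^ex,\psi,y')$, has length $M/p$. Here $T$ is $i$-heavy, all its registers hold good group elements, and $1\le e\le M$. The map $\tau_T^e$ multiplies these elements on the left by $\tau^e$. The vector $y'$ agrees with $y$ outside coordinate $i$.

The number $n$ of vertices satisfies $\log n=\Theta(m^3P)$, and so $\log\log n=\Theta(K)$.

### 3.2 Guarantees

**Theorem 1 (Integrality gap).** For every large $n$ there is a weighted digraph on $n$ vertices with $\mathrm{fas}^*>0$ and $\mathrm{fas}\ge\Omega(\log n\log\log n)\,\mathrm{fas}^*$.

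**Theorem 2 (Optimal reduction).** The best factor of a reduction on $n$ items is $\Theta(\log n\log\log n)$. The lower bound holds even if the reduction knows $D$ and has unlimited time.

Both follow from the next statement.

**Proposition 3.** There is an absolute $\delta>0$ such that the following holds for all large $K$. The lengths above are feasible, and no random ranking satisfies
$$\Pr[a\text{ is backward}]\le\alpha\,\mathrm{len}(a)\quad\text{for all arcs }a,\qquad\text{where }\alpha=\frac{\delta}{4m\varepsilon}.\tag{1}$$

*Proof of Theorem 1.* We have $\alpha=\delta\ell m^3K/32=\Theta(\log n\log\log n)$. By Proposition 3 and a separating hyperplane, there are weights $w\ge0$ with $\mathrm{fas}>\alpha\sum_a w(a)\,\mathrm{len}(a)\ge\alpha\,\mathrm{fas}^*$. By (F1), $\mathrm{fas}^*>0$. Increasing $K$ by one changes $\log n$ by a constant factor, so adding isolated vertices covers the remaining sizes. ∎

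*Proof of Theorem 2.* If $h$ is consistent, the lengths $\mathrm{len}(u,v)=h(v,u)$ are feasible on the complete digraph. By (F1) and the minimax theorem, some random ranking has $\mathbb E\,\sigma(v,u)\le O(\log n\log\log n)\,h(v,u)$ for all pairs.

Conversely, take the instance of Theorem 1 with optimal lengths, and give missing arcs weight 0 and length 1. Decrease the lengths to a coordinatewise minimal feasible vector. Shortest-path distances are also feasible, so this vector obeys the triangle inequality. Every arc of positive length lies on a cycle of length exactly 1. Together with the constraint for 2-cycles, this gives $\mathrm{len}(u,v)+\mathrm{len}(v,u)=1$. Hence $h(v,u)=\mathrm{len}(u,v)$ is consistent and has loss $\mathrm{fas}^*$, while every ranking has loss at least $\mathrm{fas}$. ∎

The proof of Proposition 3 runs as follows. A ranking satisfying (1) partitions the balance vectors by walls of total density $\delta$. Crossing a passage can sweep about $\delta K$ walls past a typical point, so a union bound is useless for constant $\delta$. We show that the volumes of the cells nevertheless barely change. Some cells then extend over so many configurations that too many jumps are backward.

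From now on $\theta=\sqrt\delta\le1/32$, $K$ is large in terms of $\delta$, and $O(\cdot)$ hides absolute constants.

### 3.3 Cycles Are Long

**Lemma 4.** The lengths are feasible. At most a fraction $3/\sqrt p$ of $X$ is not good.

*Proof.* Refills alone form no cycle. Given a cycle, let $i$ be the least type of its free arcs and jumps. It contains a jump of type $i$, since only such a jump can decrease $y_i$. Let $T$ be the set used by this jump. If the cycle has at least $p/M$ jumps, its length is at least 1. Assume it has fewer.

Fix $r\in T$, and let $i$ be the $j$th account of its window $I$. Define the *position* of a state $(g,\gamma,s)$ to be $g$ if $s_I<j$, and $g\gamma$ otherwise. This respects the identifications. Moves charged to $i$ multiply the position on the right by a generator, and other moves preserve it. Jumps multiply it on the left by powers of $\tau$, with total exponent $e\in[1,p-1]$.

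Start the cycle at the chosen jump, where the position $g$ is good. The moves of $r$ charged to $i$ spell $g^{-1}\tau^{-e}g$, so there are at least $\ell$ of them. Summing over $T$, account $i$ is debited by at least $\ell m^2\cdot m^2K/8=1/\varepsilon$. Every free arc on the cycle enforces this debit, and only refills raise $\psi_i$. Hence there are at least $1/\varepsilon$ refills.

For the second claim, at most $4^\ell\le\sqrt p$ elements have word length below $\ell$. The centralizer of each $\tau^e\neq1$ has order $2p$. So at most $2p^{5/2}$ of the $p^3-p$ elements are not good. ∎

### 3.4 From Rankings to Labels

Assume from now on that a random ranking $\sigma$ satisfies (1). Let $\mathbb T=(\mathbb Z/m^2\mathbb Z)^m$. Given integers $f_i(x,\varphi)$ for $\varphi\in\mathbb T$, define *labels* on $\mathbb Z^m$ by
$$L_t(x,\varphi)=\big(\lfloor\varphi_i/m^2\rfloor,\,-f_i(x,\varphi)\big)_{i\le t},\qquad L=L_{m-1},$$
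and order them lexicographically. Whether two labels are equal is unchanged when both points are shifted by the same vector in $m^2\mathbb Z^m$. We may therefore take $\varphi$ uniform in $\mathbb T$ and put
$$A(x)=\sum_i\Pr_\varphi[L(x,\varphi)\ne L(x,\varphi+e_i)].$$

**Lemma 5.** There are random integers $f_i(x,\varphi)$ and a random set of *regular* configurations with the following properties.

- **(a)** If $\varphi_i\le\varphi_i'$ for all $i\le t$, then $L_t(x,\varphi)\le L_t(x,\varphi')$.
- **(b)** Suppose regular $x,x'$ differ by a move charged to $i$ in a window of size $k$. Then $L_t(x',\varphi)\le L_t(x,\varphi+\frac mk e_i)$.
- **(c)** Every fixed $x$ is irregular with probability at most $2^{-P}$, and $\mathbb E A(x)\le\delta$.
- **(d)** Fix $\varphi$ and a type-$i$ jump from $x$ to $x'=\tau_T^ex$. The probability that $x,x'$ are regular and $f_i(x,\varphi)=f_i(x',\varphi)$ is at most $\alpha M/p$.

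In particular, $L_t$ depends only on $\varphi_0,\dots,\varphi_t$. It is also unchanged by a move between regular configurations that is charged to an account above $t$.

*Proof.* The *top* of an interval of positive integers is its unique element divisible by the highest power of 2. The top is nondecreasing in both endpoints. It changes at most $\log n$ times as an interval grows inside $[1,n]$.

Choose the counters $y_i$ independently and uniformly from $[2^{4P},3\cdot2^{4P})$. Choose $j$ uniformly from $[2P,4P)$, and then $R$ uniformly from $[2^j,2^{j+1})$. For $v=(x,\psi)$, free arcs force $\sigma(v,y+se_i)$ to increase with $s$. Let $F_i(v)$ be the top of
$$[\,\sigma(v,y-Re_i),\ \sigma(v,y+Re_i)\,].\tag{2}$$

Call $x$ regular if the radii $R-1$ and $R+1$ give the same top for every $i$ and $\psi$. This fails with probability at most $m\cdot m^{3m}\cdot2\log n\cdot2^{-2P}\le2^{-P}$. For irregular $x$, reset all $F_i(x,\psi)$ to 0. Finally choose $o\in\{0,\dots,m-1\}^m$ uniformly and set $f_i(x,\varphi)=F_i(x,o+m\varphi)$, with balances reduced modulo $m^3$.

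*Properties (a) and (b).* Suppose free arcs of type $i$ lead from $v$ to $v'$, and both configurations are regular. Then $\sigma(v,y+se_i)<\sigma(v',y+(s+1)e_i)$. Taking $s=-R-1$ and $s=R-1$ gives $F_i(v)\le F_i(v')$.

Define $\tilde L(x,\psi)=(\lfloor\psi_i/m^3\rfloor,-F_i(x,\psi))_{i<m}$ on $\mathbb Z^m$, so that $L(x,\varphi)=\tilde L(x,o+m\varphi)$. To compare two such labels, consider the first entry where they differ. A quotient entry is monotone in $\psi$. If the entry is $-F_i$, then the quotients up to $i$ agree, and the inequality just proved applies to the residues. This shows that $\tilde L$ is monotone and proves (a) and (b).

*Property (d).* Equal tops make the jump from $(x,\psi,y+Re_i)$ to $(x',\psi,y-Re_i)$ backward.

*Property (c).* Let $v=(x,\psi)$ and $v'=(x,\psi+\mathbf 1)$ both be in range. The refill from $(v,y)$ to $(v',y)$ is backward with probability at most $\alpha\varepsilon$. We claim that for each $i$,
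$$\Pr[\text{this refill is forward and }F_i(v)\ne F_i(v')]=O(m^{-3}).\tag{3}$$

Put $\Lambda=m^6$ and $R'=R-\lceil R/\Lambda\rceil$. Since $\Pr[R=c]\le1/(Pc)$, the top for $v$ or $v'$ changes between radii $R'$ and $R$ with probability $O(\log n/(P\Lambda))=O(m^{-3})$.

Suppose neither changes and $F_i(v)\ne F_i(v')$. Then $F_i(v)>F_i(v')$, and one of these tops lies outside the other's interval (2). It follows that the refill at $y+se_i$ is backward for all $s\in[R',R]$, or for all $s\in[-R,-R']$.

Now fix $\sigma$ and the other counters. Consider the maximal runs of values of $y_i$ at which the refill is backward. On the event in question, $y_i$ lies in no run but is within $2^{j+1}$ of a run of length at least $2^j/\Lambda$. A run of length $c$ accounts for at most $\sum_{2^j\le\Lambda c}2^{j+2}\le8\Lambda c$ such pairs $(y_i,j)$. The probability is therefore at most $8\Lambda/P$, which proves (3).

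Call $\psi$ *inner* if $\tilde L(x,\psi)=\tilde L(x,\psi+\mathbf 1)$, and let $\lambda$ be the density of points that are not inner. Adding the points on the boundary of the range, we have $\mathbb E\lambda\le\alpha\varepsilon+O(m^{-2})$.

By monotonicity, a point lying between two inner points with equal labels is inner. To each pair $(\psi,i)$ with $\psi$ inner and $\psi+e_i$ not inner, assign the point $\psi+e_0+\dots+e_i$. This point has the label of $\psi$, so it is not inner. The assignment is injective: a collision between $(\psi,i)$ and $(\psi',i')$ with $i<i'$ would put $\psi'+e_{i'}$ between the inner points $\psi'$ and $\psi$, which have equal labels. So these pairs have total density at most $\lambda$.

If the labels of $\psi$ and $\psi+me_i$ differ, then $\psi$ is not inner or such a pair occurs between them. Summing over $i$ gives $\mathbb E A(x)\le2m\,\mathbb E\lambda\le\delta/2+O(1/m)\le\delta$. ∎

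### 3.5 Analyzing the Walls

Fix the labels and a configuration $x$. A *bond* is a pair $\{\varphi,\varphi+e_i\}$. Its *level* is the least $t$ for which $L_t$ differs at its two ends, or $\infty$ if there is none. The level is at least $i$. Let $a_{i,t}(x)$ be the density of bonds in direction $i$ with level $t$, so $A(x)=\sum_{i,t}a_{i,t}(x)$.

For a block $W$, a *$W$-wall* is a bond whose direction and level both lie in $W$. For a function $G$ and a set $S$ on $\mathbb T$, define
$$\nabla_W G=\sum_{i\in W}\mathbb E\big[\,|G(\varphi+e_i)-G(\varphi)|\,;\ \text{the bond is not a }W\text{-wall}\big],$$
$$\operatorname{Per}_W(S)=\nabla_W1_S+\sum_{i\in W}\mathbb E\big[1_S(\varphi)+1_S(\varphi+e_i)\,;\ \text{the bond is a }W\text{-wall}\big].$$

The function $\operatorname{Per}_W$ is submodular. For $\eta\in\{1,2,4,\dots\}$, let $Z_{W,\eta}$ be the largest minimizer of
$$\operatorname{Per}_W(S)-\lambda_{W,\eta}\Pr[S],\qquad \lambda_{W,\eta}=\theta\eta|W|/m.$$

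A *$W$-fiber* is obtained by fixing all coordinates outside $W$. The minimization splits over these fibers. Thus $Z_{W,\eta}$ is determined by $L_{\max W}$, and membership in it does not depend on coordinates after $W$.

**Lemma 6 (Trimming).**

**(i)** Let $\mathcal M_\eta(\varphi)$ consist of the maximal blocks $W$ with $\varphi\notin Z_{W,\eta}$. Then
$$\mathbb E\sum_{W\in\mathcal M_\eta}|W|\le\frac{2mA(x)}{\theta\eta}.$$

**(ii)** Let $k$ be a power of 2 with $|W|\le k\le m$. Put $d=m/k$, $q=k/|W|$, and
$$B_W=\sum_{\eta\le q}\frac\eta q\,1[\varphi\notin Z_{W,\eta}].$$
Let $\mathrm{Sh}$ be the set of $\varphi$ for which $L_{\max W}$ differs at $\varphi-d\mathbf 1_W$ and $\varphi+d\mathbf 1_W$. On any $W$-fiber, every function $Q$ with values in $[0,\beta]$ satisfies
$$\mathbb E[Q1_{\mathrm{Sh}}]\le\frac\theta q\,\mathbb EQ+2d\,\nabla_WQ+\beta\,\mathbb EB_W.$$

*Proof.* (i) Write $Z=Z_{W,\eta}$. Let $Y_W$ be the intersection of the sets $Z_{U,\eta}$ over the proper ancestors $U$ of $W$. Optimality gives
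$$\operatorname{Per}_W(Y_W\cup Z)\ge\operatorname{Per}_W(Z)+\lambda_{W,\eta}\Pr[Y_W\setminus Z].$$
By submodularity,
$$\lambda_{W,\eta}\Pr[Y_W\setminus Z]\le\operatorname{Per}_W(Y_W)-\operatorname{Per}_W(Y_W\cap Z).$$
The children $W_1,W_2$ of $W$ satisfy $\operatorname{Per}_{W_1}+\operatorname{Per}_{W_2}\le\operatorname{Per}_W$, since a bond costs at least as much when it is a wall. Summed over all blocks, the right side therefore telescopes to at most the perimeter of $\mathbb T$ for the root, which is $2A(x)$. Finally, $Y_W\setminus Z$ is the event $W\in\mathcal M_\eta$.

(ii) Integrating over level sets, it suffices to treat $Q=1_S$ and $\beta=1$. We work in the fiber and drop the subscript $W$.

Compare $Z_\eta$ with $Z_\eta\cap Z_{2\eta}$, and $Z_{2\eta}$ with $Z_\eta\cup Z_{2\eta}$. Submodularity gives $(\lambda_{2\eta}-\lambda_\eta)\Pr[Z_\eta\setminus Z_{2\eta}]\le0$, so $Z_\eta\subseteq Z_{2\eta}$.

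Put $\Delta_\eta=\operatorname{Per}(Z_\eta)-\operatorname{Per}(Z_\eta\setminus S)$. Optimality gives $\Delta_1\le\lambda_1\Pr[S]$. Apply submodularity to $Z_{2\eta}\setminus S$ and $Z_\eta$, and compare their union with $Z_{2\eta}$. This gives
$$\Delta_{2\eta}\le\Delta_\eta+\lambda_{2\eta}\Pr[Z_\eta^c].$$
Counting bonds shows that $\operatorname{Per}(S\cap Z_q)\le\Delta_q+2\nabla1_S$.

Fix a monotone lattice path from $0$ to $d\mathbf 1_W$. From a point of $S\cap Z_q\cap\mathrm{Sh}$, follow this path and also its negative. One of the two has a first step that crosses a wall or leaves $S\cap Z_q$. The perimeter counts these directed steps, and each serves at most $d$ starting points. Hence
$$\Pr[S\cap\mathrm{Sh}]\le\Pr[Z_q^c]+d\operatorname{Per}(S\cap Z_q).$$
Now use $d\lambda_1=\theta/q$ and $d\lambda_{2\eta}\le\eta/q$. ∎

### 3.6 Crossing One Window

Fix a register with deadline $u$ and one of its windows $I$. Put $k=|I|$ and $d=m/k$. Let $x^0,\dots,x^k$ be regular configurations obtained by running the stage of $I$ from $0$ to $k$, with everything else fixed.

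For $i\in I$, define two kinds of events.

- $J_{i,t}$: the move charged to $i$ changes the label at $\varphi$, and $t$ is the least index for which $L_t$ changes.
- $E^s_{i,t}$: the bond $\{\varphi,\varphi+e_i\}$ has level $t$ in $x^s$.

Let $w(i,t)$ be the size of the smallest block containing $i$ and $t$, and put $\rho(i,t)=\sqrt{w(i,t)/k}$. Define
$$H_I(x)=\sum_{W\subseteq I}\sqrt{|W|/k}\;B_W(x),\qquad
\Xi=9\sum_{i\in I}\ \sum_{t:\,w(i,t)\le2k}\rho(i,t)\big(1_{J_{i,t}}+d\,1_{E^0_{i,t}}+d\,1_{E^k_{i,t}}\big).$$

**Lemma 7.** Let $\chi$ be a $[0,1]$-valued function of $(f_i)_{i<u}$. For $s\in\{0,k\}$, let $G^s$ be its conditional expectation in $x^s$ given $\varphi_0,\dots,\varphi_{\max I}$. Let $*$ be either $0$ or $k$. Conditionally on any values of the coordinates before $I$,
$$|\mathbb E(G^0-G^k)|\le8\theta\operatorname{Var}G^*+2\,\mathbb E\big[H_I(x^0)+H_I(x^k)+\Xi\big].$$

*Proof.* Call $\varphi$ *steady through $t$* if $L_t(x^s,\varphi)$ is the same for all stages $s$. Every point is steady through all accounts before $I$. For a block $W\subseteq I$, put $q=k/|W|$. Let $\Sigma_W$ be the event of being steady through $\max W$. Let $O_W$ be the union of the events $J_{i,t}$ with $i<\min W$ and $t\in W$.

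If $W$ has children $W_1<W_2$, define
$$c_W=q^{-1/2}\Big(B_W(x^0)+B_W(x^k)+3\cdot1_{O_W}+2d\sum_{i\in W_1,\,t\in W_2}\big(1_{E^0_{i,t}}+1_{E^k_{i,t}}\big)\Big).$$
For $W=\{t\}$, define $c_W=k^{-1/2}\sum_i1_{J_{i,t}}$.

We prove the following claim by induction on $|W|$. Fix the coordinates before $W$ so that $\varphi$ is steady through all accounts before $W$. Let $G^0,G^k$ be *any* functions of the coordinates in $W$ with values in a common interval of length $q^{-1/2}$. Then
$$|\mathbb E(G^0-G^k)|\le e^{2\theta/q}\Big(\mathbb E\big[|G^0-G^k|1_{\Sigma_W}\big]+\frac{4\theta}{\sqrt q}\operatorname{Var}G^*+2d\sum_{s\in\{0,k\}}\nabla_WG^s+\mathbb E\sum_{U\subseteq W}c_U\Big).\tag{4}$$
Here $\nabla_WG^s$ uses the walls of $x^s$. For a single account, (4) holds because every unsteady point lies in some $J_{i,t}$.

For larger $W$, put $c=\mathbb EG^*$ and $2\zeta=(2q)^{-1/2}$. Write
$$G^s=\widehat G^s+(G^s-c-\zeta)^+-(c-\zeta-G^s)^+,$$
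where $\widehat G^s$ is $G^s$ clipped to $[c-\zeta,c+\zeta]$. The absolute difference of two values is the sum of the absolute differences of their three parts. So the first and third terms in the bracket of (4) split exactly among the parts.

*The two tails.* Take $\varphi\notin\Sigma_W\cup O_W$. Then a move charged to an account of $W$ changes $L_{\max W}$ at $\varphi$. Let $s_-$ be the stage just before the moves of $W$, and $s_+$ the stage just after them. By Lemma 5(a,b), for $s_-\le s\le s_+$,
$$L_{\max W}(x^{s_\pm},\varphi-d\mathbf 1_W)\le L_{\max W}(x^s,\varphi)\le L_{\max W}(x^{s_\pm},\varphi+d\mathbf 1_W).$$
Hence $\varphi$ lies in $\mathrm{Sh}$ at both stages $s_\pm$. The labels $L_{\max W}$ at stage $s_+$ equal those at stage $k$. At stage $s_-$ they equal those at stage $0$ outside $O_W$.

Thus, for each $s\in\{0,k\}$, the unsteady points lie in the union of $\mathrm{Sh}(x^s)$, $O_W$ and the two translates $O_W\pm d\mathbf 1_W$.

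Let $Q^0,Q^k$ be the upper tails, or the lower tails, and let $\beta$ be their largest value. Put $\Delta=|\mathbb E(Q^0-Q^k)|$, and let $s$ index the larger mean. Lemma 6(ii) gives
$$\Delta\le\mathbb E\big[|Q^0-Q^k|1_{\Sigma_W}\big]+\frac\theta q\,\mathbb EQ^s+2d\,\nabla_WQ^s+\beta\,\mathbb E\big[B_W(x^s)+3\cdot1_{O_W}\big].$$
Since $\mathbb EQ^s\le\mathbb EQ^*+\Delta$, we may replace $\mathbb EQ^s$ by $\mathbb EQ^*$ at the cost of a factor $(1-\theta/q)^{-1}\le e^{2\theta/q}$.

The two values of $\beta$ sum to at most $q^{-1/2}$. The two values of $\mathbb EQ^*$ sum to
$$\mathbb E(|G^*-c|-\zeta)^+\le\frac{\operatorname{Var}G^*}{4\zeta}\le\sqrt q\,\operatorname{Var}G^*.$$
The tails therefore use $\theta q^{-1/2}\operatorname{Var}G^*$ of the variance term, together with the first three summands of $c_W$.

*The clipped part.* Let $\bar G^s$ be the average of $\widehat G^s$ over the coordinates in $W_2$. Apply (4) in $W_1$ to $\bar G^0,\bar G^k$. At each point of $\Sigma_{W_1}$, bound $|\bar G^0-\bar G^k|$ by applying (4) in $W_2$ to $\widehat G^0,\widehat G^k$. Each application has factor $e^{\theta/q}$.

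By the law of total variance, the variances in these applications sum to at most $\operatorname{Var}\widehat G^*\le\operatorname{Var}G^*$. Moreover,
$$\nabla_{W_1}\bar G^s+\mathbb E\,\nabla_{W_2}\widehat G^s\le\nabla_W\widehat G^s+2\zeta\sum_{i\in W_1,\,t\in W_2}\Pr[E^s_{i,t}].$$
The last sum is covered by the remaining summand of $c_W$. Since $1+4/\sqrt2<4$, this proves (4).

*Conclusion.* Apply (4) with $W=I$, using $e^{2\theta}\le2$. For the functions in the lemma, the first and third terms are bounded by the probabilities of $J_{i,t}$ and by $2d$ times those of $E^s_{i,t}$, summed over $i\in I$ and $\max I<t<u$. For these pairs $\rho=\sqrt2$.

For $t\in I$, the total coefficient of $J_{i,t}$ in $\sum_Uc_U$ is at most
$$\rho(i,t)\Big(1+3\sum_{j\ge1}2^{-j/2}\Big)\le9\rho(i,t).$$
The coefficient of $E^s_{i,t}$ is at most $2d\rho(i,t)$. So $\Xi$ covers all these terms. ∎

### 3.7 Crossing a Passage

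We draw a random configuration $x$, independently of the labels. For each register independently, choose a uniform pair $(g,\gamma)$ and a uniform $z\in\{0,1\}^J$, with one bit per window. Then choose a *mode*.

- With probability $1/2$, the mode is *vertex* and the state is $g$.
- With probability $1/4$, the mode is *corner* and each window $I_j$ has stage $z_j|I_j|$.
- The remaining probability is shared equally among the at most $4m$ modes $(j,s,b)$, where $0\le s\le|I_j|$ and $b\in\{0,1\}$. Windows before $I_j$ follow $z$, window $I_j$ has stage $s$, and each later window $I$ has stage $b|I|$.

Let $r$ be a register with deadline $u$. For a state $\xi$, let $\mu_r(\xi)$ be the law of $(f_i(x,\varphi))_{i<u}$ over uniform $\varphi$, after the state of $r$ in $x$ is replaced by $\xi$.

**Lemma 8.** For uniform $(g,\gamma)$,
$$\sum_r\mathbb E\,\mathrm{TV}\big(\mu_r(g),\mu_r(g\gamma)\big)=O(\sqrt\delta)\,N.$$

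*Proof.* A passage has at most $(m+1)^K$ states. By Lemma 5(c), all the corresponding configurations are regular except with probability $o(1)$. Fix the labels, the other registers and such a passage. Fix also a corner $z$ and an end $b\in\{0,1\}$ of the passage.

**Step 1: Combining the windows.** Start at the end $b$ and set the windows to agree with $z$, from left to right. For a test function $\chi$, let $G_j$ be its conditional expectation after $j$ windows have been set, given the coordinates through $I_j$.

Let $C_j$ be the conditional expectation of $H_{I_j}(x^0)+H_{I_j}(x^k)+\Xi$ from Lemma 7, with earlier windows following $z$ and later ones following $b$. It depends only on $z_1,\dots,z_{j-1}$ and the coordinates before $I_j$.

The function $\Phi(v)=v+16\theta v^2$ has slope at most 2 on $[0,1]$. Lemma 7 gives
$$\Phi(G_{j-1})\le\mathbb E[\Phi(G_j)\mid\text{coordinates before }I_j]+4C_j,$$
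because the quadratic term absorbs the variance. If $z_j=b$, the same inequality follows from convexity.

Stop just before $\sum_jC_j$ first exceeds 1. Since $0\le\Phi\le2$, optional stopping gives
$$\Phi(G_0)\le\mathbb E\,\Phi(G_J)+6\,\mathbb E\min\Big(1,\sum_jC_j\Big).$$
As $\chi$ is arbitrary, the laws at the end $b$ and at the corner $z$ are within total variation distance
$$16\theta+6\,\mathbb E_\varphi\min\Big(1,\sum_jC_j\Big).\tag{5}$$
We average over $z$ and bound the contributions of $H$ and $\Xi$ separately.

**Step 2: The terms $H$.** Write $H_I=\sum_\eta\sqrt\eta\,Y_{I,\eta}$, where, with $q=|I|/|W|$,
$$Y_{I,\eta}=\sum_{W\subseteq I:\ q\ge\eta}\frac1q\sqrt{\frac\eta q}\;1[\varphi\notin Z_{W,\eta}]\le4.$$
This quantity does not depend on the stages of later windows.

Let $Y_{j,\eta}$ be its value for $I_j$ at the corner $z$. Let $\bar Y_{j,\eta}$ be its conditional mean given $z_1,\dots,z_{j-1}$ and the coordinates before $I_j$. Since $z_j$ is a fair bit, the $H$-part of $C_j$ equals $2\sum_\eta\sqrt\eta\,\bar Y_{j,\eta}$.

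Stop when $\sum_jY_{j,\eta}$ first exceeds 1. The stopped sum is at most $5\min(1,\sum_jY_{j,\eta})$, and it has the same mean as the stopped sum of the $\bar Y_{j,\eta}$. Hence
$$\mathbb E\min\Big(1,\sum_j\bar Y_{j,\eta}\Big)\le6\,\mathbb E\min\Big(1,\sum_jY_{j,\eta}\Big).$$
The sum on the right involves a single configuration, in which $r$ is in corner mode.

Now fix $x$ and $\varphi$, and sum over deadlines. Those lying in blocks of $\mathcal M_\eta$ contribute at most $\sum_{U\in\mathcal M_\eta}|U|$.

For any other deadline and any of its windows $I$, each block counted in $Y_{I,\eta}$ lies in some $U\in\mathcal M_\eta$ with $U\subseteq I$. If $|I|=k$, the blocks inside $U$ contribute at most
$$\frac{4|U|}{k}\min\Big(1,\sqrt{\eta|U|/k}\Big).$$
At most $k$ deadlines have this window. Summing over the powers of two $k\ge|U|$ gives
$$\sum_u\min\Big(1,\sum_{I\text{ window of }u}Y_{I,\eta}\Big)\le O(\log2\eta)\sum_{U\in\mathcal M_\eta}|U|.$$

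Each deadline has $m^2$ registers, and conditioning on corner mode costs a factor of at most 4. By Lemmas 6(i) and 5(c), the contribution of $H$ to (5), summed over registers, is at most
$$O(m^2)\sum_\eta\sqrt\eta\,\log(2\eta)\,\frac{m\delta}{\theta\eta}=O(\delta/\theta)\,N.$$

**Step 3: The terms $\Xi$.** A *run* is a maximal interval of constant label $L$ on a line in direction $i$. With $d=m/k$, put
$$\kappa(x,i,k)=d\sum_{t:\,w(i,t)\le2k}\sqrt{w(i,t)/k}\;a_{i,t}(x)+\Pr_\varphi[\text{the run of }\varphi\text{ has fewer than }4d\text{ points}].$$
Summing over powers of two $k$, we have
$$\sum_i\sum_kk\,\kappa(x,i,k)=O(m)\,A(x).\tag{6}$$
For the first term of $\kappa$ this is a geometric series. For the second, runs in direction $i$ have density $\sum_ta_{i,t}(x)$, and a run of length $c$ contributes $c\sum_{k<4m/c}k\le8m$.

Suppose $J_{i,t}$ occurs at $\varphi$ for a move from $x$ to $x'$, and the run of $\varphi$ in $x$ has at least $4d$ points. Then the label in $x$ is constant from $\varphi$ to $\varphi+2de_i$, or from $\varphi$ to $\varphi-2de_i$. By Lemma 5(b), the midpoint of this segment has the same label in $x'$. In $x'$, its label and that of $\varphi$ first differ at level $t$. By monotonicity, a bond of level $t$ lies between them.

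For fixed $i$ the events $J_{i,t}$ are disjoint. It follows that
$$\mathbb E\,\Xi\le O(1)\sum_{i\in I}\sum_s\kappa(x^s,i,k),$$
where $s$ ranges over $0$, $k$ and the two stages of the move charged to $i$.

Each $x^s$ here has the law of $x$ conditioned on one mode $(j,s,b)$ of $r$. Over all deadlines and modes, let $\Upsilon$ be the largest ratio between the number of registers with that deadline and mode and its expectation. These expectations are at least $m/16$, so Chernoff's bound gives $\mathbb E\Upsilon=O(1)$. For a fixed deadline $u$ and mode,
$$\sum_{r\text{ with deadline }u}\mathbb E[\kappa(x,i,k)\mid r\text{ has this mode}]\le m^2\,\mathbb E[\Upsilon\,\kappa(x,i,k)].$$

At most $k$ deadlines have a window of size $k$ containing $i$. By (6), the total contribution of $\Xi$ is $O(m^3)\,\mathbb E[\Upsilon A(x)]$. This is $O(\delta)N$, since Lemma 5(c) holds for every fixed $x$.

Finally, apply the triangle inequality through the corner $z$ to the two ends of the passage, and recall that $\theta=\sqrt\delta$. ∎

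### 3.8 Proof of Proposition 3

Feasibility is Lemma 4. Suppose that (1) holds.

Call a register $r$ in vertex mode, with deadline $u$, *loose* at $(x,\varphi)$ if $(f_i(x,\varphi))_{i<u}$ lies in the support of $\mu_r(g')$ for at least half of all $g'\in X$. Given vertex mode, the probability that $r$ is not loose is at most $2\,\mathbb E\,\mathrm{TV}(\mu_r(g),\mu_r(g'))$.

Apply (F2) to each coordinate of $\mu_r$, and then Lemma 8. The expected number of registers in vertex mode that are not loose is $O(\sqrt\delta)N$. Fix $\delta$ so that this is at most $m^3/16$.

Let $T_i$ be the set of loose registers with deadline above $i$. Summed over $i$, the $i$-weights of a register equal its number of windows, which is at most $K$. The sum over all registers is $m^3K/2$. Hence the expected weights of the sets $T_i$ sum to at least $m^3K(\frac14-\frac1{16})$.

Each $T_i$ has weight at most $m^2K$. So for some $i$, the set $T_i$ is $i$-heavy with probability at least $1/16$. Consequently there is a fixed $i$-heavy set $T$ whose registers are all loose with probability at least $\nu=2^{-N-4}$.

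Condition on the registers of $T$ being in vertex mode, which only increases this probability. Their states are now uniform in $X^t$, where $t=|T|$. With probability at least $\nu/2$ over the labels and the other registers, all of $T$ is loose for at least a fraction $\nu/2$ of the pairs $(x_T,\varphi)$. Fix such an outcome.

For a value $c$, let $S_c\subseteq X^t$ consist of those $x_T$ with $f_i(x,\varphi)=c$ for some $\varphi$. Let $S_c'$ consist of the points of $S_c$ through which every coordinate line is at least half contained in $S_c$. Then
$$\sum_c|S_c'|\ge\frac\nu2|X|^t,\qquad\sum_c|S_c|\le m^{2m}|X|^t.$$
So some nonempty $S_c$ has $|S_c'|\ge\beta|S_c|$, where $\beta=\nu/(2m^{2m})$.

Each projection of $S_c'$ has at most $2|S_c|/|X|$ points. By (F3), $|S_c|\ge(\beta/2)^t|X|^t$. Since $t\le m^3$, for some single $\varphi$ the set
$$S=\{x_T:f_i(x,\varphi)=c\}$$
has density at least $(\beta/2)^tm^{-2m}\ge2^{-m^7}=2/M$.

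The orbits of $\tau_T$ have length $p>M$. The points of $S$ that do not return to $S$ within $M$ steps therefore have density at most $1/M$. Undoing the fixing of the outcome, we obtain
$$\Pr\big[\exists\,\varphi,\ \exists\,1\le e\le M:\ f_i(x,\varphi)=f_i(\tau_T^ex,\varphi)\big]\ge\frac{\nu}{2M}=2^{-O(m^7)}.$$

On the other hand, Lemmas 4 and 5(c,d) bound the same probability by
$$\frac{3N}{\sqrt p}+(M+1)2^{-P}+m^{2m}M\cdot\frac{\alpha M}{p}=2^{-\Omega(m^{10})}.$$
This is a contradiction for large $K$. ∎

## 4 Discussion

### 4.1 History of the Bound

Seymour's proof [16] grows a ball until its boundary is cheap compared with the progress made in the recursion. The extra factor can be read as a harmonic sum over the possible logarithmic volumes of the ball; see the exposition in [7]. Our debits imitate that sum: for about $K/2$ values of $k$, a typical account pays in proportion to $1/k$ for each of $km^2$ registers.

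The equivalence of the cycle and triangle relaxations, used in Theorem 2, appears in Newman and Vempala [13]. Restricted instances behave much better than ours. On tournaments, QuickSort gives a constant factor [1] and there is an approximation scheme [10].

### 4.2 The Trimming Technique

Several ingredients have classical antecedents. Nested minimizers of perimeter minus volume underlie the variational mean curvature of Barozzi, Gonzalez and Tamanini [5] and its later developments. Lemma 6(i) is an analogue of the dyadic maximal inequality. The expectation that walls at successive levels contribute like martingale increments is modeled on the decision tree inequality of O'Donnell and Servedio [14]. Choosing the top of an interval is a form of consistent sampling, akin to min-wise hashing.

Lemma 7 combines trimming with clipping at every depth. A bond with direction $i$ and level $t$ is then charged only $\sqrt{w(i,t)/k}$ at scale $k$. These charges have a bounded sum, which is why $\delta$ can be chosen independently of $K$.

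### 4.3 Combinatorial Optimization vs. Learning

Theorem 2 compares a ranking with a classifier, and so it holds regardless of running time. An approximation algorithm is compared with the best ranking instead. Theorem 1 limits every analysis that uses the standard relaxation as its lower bound, but it does not exclude better algorithms of other kinds. On the computational side, a recent preprint [15] announces NP-hardness of every constant approximation factor for directed feedback vertex set.

## 5 Further Lower Bounds

Let $\mathrm{fvs}$ be the least size of a vertex set meeting all directed cycles. Let $\mathrm{fvs}^*$ be its fractional relaxation, which equals the fractional cycle packing number. Seymour [16] proved that $\mathrm{fvs}=O(k\log k\log\log k)$ when $\mathrm{fvs}^*\le k$ and $k$ is large.

**Corollary 9.** There are unweighted digraphs with $k=\mathrm{fvs}^*$ arbitrarily large and $\mathrm{fvs}=\Omega(k\log k\log\log k)$.

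*Proof.* Scale the weights in the proof of Theorem 1 so that $\mathrm{fas}=n^3$. Replace each weight $w$ by $\lfloor\min(w,n^3)\rfloor$. Afterwards,
$$\mathrm{fas}\ge n^3-n^2,\qquad\sum_aw(a)\,\mathrm{len}(a)\le n^3/\alpha.\tag{7}$$
Replace each arc $a$ by $w(a)$ parallel copies and pass to the line digraph. Its feedback vertex sets, integral or fractional, are the feedback arc sets of the multigraph. Thus $\mathrm{fvs}\ge\alpha k/2$ with $k\le n^3$. Since $\mathrm{fvs}$ is unbounded, so is $k$, by Seymour's theorem. ∎

A *directed low-diameter decomposition* [6] with parameter $\Delta$ and loss $\lambda$ is a random set of arcs that contains each arc $a$ with probability at most $\lambda\,\mathrm{len}(a)/\Delta$. After its removal, any two vertices in a common strong component must be within distance $\Delta$ of each other, in both directions, in the original graph.

Bringmann, Fischer, Haeupler and Latypov [7] achieved loss $O(\log n\log\log n)$ for polynomially bounded integer lengths. The optimum for undirected graphs is $\Theta(\log n)$, and smaller losses are known for structured digraphs [3].

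**Corollary 10.** The optimal loss of directed low-diameter decompositions, for positive and polynomially bounded integer lengths, is $\Theta(\log n\log\log n)$.

*Proof.* Use the instance in (7), with lengths $1+\lfloor n^6\,\mathrm{len}(a)\rfloor$ and $\Delta=n^6/3$. Every cycle has length above $2\Delta$, so every set in the decomposition is a feedback arc set. The total arc weight is at most $n^5$, and hence the expected weight removed is at most $3\lambda(n^3/\alpha+1/n)$. Comparing with (7) gives $\lambda=\Omega(\alpha)$. ∎

## 6 Conclusion

With arbitrary pair costs, converting consistent preferences into a ranking costs a factor of $\Theta(\log n\log\log n)$ in the worst case. The iterated logarithm in Seymour's theorem is therefore a feature of directed graphs. Our constants are very small and the instances are highly structured. It would be interesting to know whether the same gap occurs in simpler families, such as Eulerian digraphs of bounded degree.
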